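\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{dpb}[definition]{Decision Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lan}{\mathcal{L}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Inter}[1]{\llbracket 1,#1 \rrbracket}
\newcommand{\qinit}{q_{\mathsf{init}}}

\title{Hardness of Learning DFAs from Positive Examples\\ via Vertex Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to learn a deterministic finite automaton (DFA) from positive examples is to fix a number $n$ of states and, among the DFAs of at most that size that accept all the examples, to select one accepting the fewest words of length at most $2n-2$. Bordais and Neider showed that the corresponding decision problem is NP-complete, even over two letters and with a unary threshold. Their hardness proof is a long reduction from a variant of SAT. We give a short proof of the same theorem, with the same restrictions. The reduction starts from Vertex Cover and uses a single family of words $a^i b^d a^j$. Its correctness comes down to the pigeonhole principle and one count of rejected words.
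\end{abstract}

\section{Introduction}
Observing a black-box system tells us about behaviors that it has, and never about behaviors that it lacks. A DFA meant to explain such observations must therefore be learned from a finite set $\Pos$ of positive examples. Consistency with $\Pos$ is not a useful goal on its own, as the DFA accepting every word achieves it. Avellaneda and Petrenko~\cite{AP18} and Roy et al.~\cite{RGB23} thus bound the number of states by some $n$ and ask for a DFA whose language is minimal for inclusion. Their algorithms call a SAT solver repeatedly.

Bordais and Neider~\cite{BN26} proposed to minimize instead the number of accepted words of length at most $2n-2$. An optimal DFA for this measure is also minimal for inclusion, and it can be found by binary search. Their main theorem states that comparing the optimum with a threshold $k$ is $\NP$-complete, and their appendix shows that hardness already holds for a binary alphabet and $k$ in unary. Nearly all of the work lies in the hardness proof. It encodes a SAT instance with five families of words and six integers tied by six inequalities. The intended DFA has seven groups of states, and an argument in four steps recovers enough of its structure from an arbitrary solution. We know of no other proof of this theorem.

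\paragraph{Our contributions.}
We reprove the theorem, including both restrictions, assuming only the $\NP$-hardness of Vertex Cover. Given a graph whose vertices are numbered from $1$, we list the empty set, the singletons of vertices, and the edges as $S_1,\ldots,S_m$. The whole sample is then
\[
	\Pos = \{ a^i b^d a^j \mid 1 \leq i,j \leq m,\; j \notin S_i \},
\]
for a large enough $d$. Two features keep the proof short. First, each prefix $a^i b^d$ has more continuations in $\Pos$ than the total number of extra words that a solution may accept. Hence no gadget is needed to keep states apart. Second, we never have to determine the shape of a solution. We only find one position in the block $b^d$ at which few states are in use, and we read a vertex cover off these states.

\paragraph{Related work.}
The closest work is~\cite{BN26}, from which we keep the proof of membership in $\NP$ and two ideas: long blocks of one letter can dominate the number of states, and two prefixes cannot share a state if this makes the DFA accept too many words.

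With both positive and negative examples, $\NP$-hardness goes back to Gold~\cite{Gol78}; see Lingg, de Oliveira Oliveira, and Wolf~\cite{LOW24} for DFAs over two letters. In that setting, Dumitru, Yoshinaka, and Shinohara~\cite[Section~4.1]{DYS26} reduce from graph coloring using words made of a head, a long unary body, and a tail, with a state bound that limits the number of copies of the body. Our words and state bound have the same layout. They separate states with negative examples, which are not available here.

Gawrychowski, Je\.z, and Maletti~\cite{GJM11} proved that it is $\NP$-hard to approximate a given DFA within given numbers of states and errors. There, errors of both kinds are allowed and the alphabet grows with the instance. Finally, singletons and edges already occur together, as the rows of a binary matrix to be clustered, in a reduction from Vertex Cover due to Cilibrasi, van Iersel, Kelk, and Tromp~\cite[Lemma~3]{CIKT05}. Our proof does not rely on a result of any of these papers.

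\section{Definitions and notations}
For $m \in \N$, we write $\Inter{m}$ for $\{1,\ldots,m\}$.

\paragraph{Words and automata.}
Given a finite non-empty alphabet $\Sigma$, the set of all words is $\Sigma^*$, and the set of words with at most $h$ letters is $\Sigma^{\leq h}$. The set of prefixes of the words of $\Pos \subseteq \Sigma^*$ is $\mathsf{Pref}(\Pos)$.

\begin{definition}
A \emph{DFA} $\A = (Q,\Sigma,\qinit,\delta,F)$ consists of a finite set $Q$ of states, an alphabet $\Sigma$, an initial state $\qinit \in Q$, a total function $\delta\colon Q \times \Sigma \to Q$, and a set $F \subseteq Q$ of final states. The state reached from $q$ by reading the word $u$ is written $\delta^*(q,u)$. The language of $\A$ is $\Lan(\A) := \{ u \in \Sigma^* \mid \delta^*(\qinit,u) \in F \}$.
\end{definition}

As in~\cite{BN26}, $\Rec(\Pos,n)$ is the set of DFAs $\A$ on $\Sigma$ with $|Q| \leq n$ and $\Pos \subseteq \Lan(\A)$.

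\paragraph{Graphs.}
A graph is a pair $(V,E)$ where $E$ is a set of two-element subsets of $V$. A \emph{vertex cover} is a subset of $V$ that meets every edge.

\section{Minimizing the number of accepted words}
The problem that we study is the following one.

\begin{dpb}[\cite{BN26}]
\label{pb:count}
The input is an alphabet $\Sigma$, a finite set $\Pos \subseteq \Sigma^*$, and integers $n \geq 1$ and $k \geq 0$. The question is whether there is a \emph{suitable} DFA, that is, some $\A \in \Rec(\Pos,n)$ with $|\Lan(\A) \cap \Sigma^{\leq 2n-2}| \leq k$.
\end{dpb}

The letters of $\Sigma$ are listed explicitly, and the rest of the input has size $n + |\mathsf{Pref}(\Pos)| + \log k$. In particular, $n$ is counted in unary.

\begin{theorem}[Bordais and Neider~\cite{BN26}]
\label{thm:main}
Problem~\ref{pb:count} is $\NP$-complete. It remains $\NP$-hard when $\Sigma = \{a,b\}$ and $k$ is written in unary.
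\end{theorem}
\begin{proof}
Hardness is proved in Section~\ref{sec:hard}. For membership in $\NP$, guess a DFA $\A$ with at most $n$ states and check that $\Pos \subseteq \Lan(\A)$ by running $\A$ on $\Pos$. Let $N_h(q)$ be the number of words $u \in \Sigma^{\leq h}$ with $\delta^*(q,u) \in F$. Then $N_0(q)$ is $1$ if $q \in F$ and $0$ otherwise, and sorting non-empty words by their first letter gives
\[
	N_{h+1}(q) = N_0(q) + \sum_{\alpha \in \Sigma} N_h(\delta(q,\alpha)).
\]
Since $N_h(q) \leq (|\Sigma|+1)^h$, these numbers have polynomially many bits for $h \leq 2n-2$. We can thus test in polynomial time whether $N_{2n-2}(\qinit) \leq k$.
\end{proof}

\section{The NP-hardness proof}
\label{sec:hard}
We reduce from Vertex Cover, which Karp~\cite{Kar72} proved to be $\NP$-complete.

\begin{dpb}[Vertex Cover]
\label{pb:vc}
The input is a graph $(V,E)$ and an integer $t$. The question is whether there is a vertex cover with at most $t$ vertices.
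\end{dpb}

We fix an instance with $V = \Inter{r}$. We may assume that $2 \leq t \leq r$, as all other instances can be decided in polynomial time.

\begin{definition}
\label{def:reduction}
Let $m := 1 + r + |E|$, and let $S_1,\ldots,S_m$ list without repetition the empty set, the singletons $\{v\}$ with $v \in V$, and the edges. We set $\Sigma := \{a,b\}$,
\[
	d := (t+2)m+3, \qquad n := (t+2)d-1, \qquad k := m^2 - t - |E|,
\]
and
\[
	W := \{ a^i b^d a^j \mid i,j \in \Inter{m} \}, \qquad \Pos := \{ a^i b^d a^j \in W \mid j \notin S_i \}.
\]
\end{definition}

The $m^2$ words of $W$ have length at most $d+2m \leq n \leq 2n-2$, so each of them counts towards the threshold $k$ when it is accepted. Moreover, $|\Pos| = m^2 - \sum_i |S_i| = m^2 - r - 2|E|$. Since $t \geq 2$, this gives
\begin{equation}
	\label{eq:budget}
	k - |\Pos| = m - 1 - t < m-2.
\end{equation}

The idea is that $n$ states leave room for only $t+1$ paths reading $b^d$. All the prefixes $a^i$ that enter the same path have the same accepted continuations, so this path can reject the ending $a^j$ only if $j$ lies in all of their sets $S_i$. The path used by the empty set rejects no ending. Each of the $t$ other paths will correspond to a vertex of the cover.

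\begin{example}
Take the triangle on $\{1,2,3\}$ and $t = 2$, so that $m = 7$, $|\Pos| = 40$, and $k = 44$. For the cover $\{1,2\}$, we use three paths. The first serves $\{1\}$, $\{1,2\}$, and $\{1,3\}$, and rejects the ending $a^1$. The second serves $\{2\}$ and $\{2,3\}$, and rejects the ending $a^2$. The third serves $\emptyset$ and $\{3\}$, and accepts all seven endings. The resulting DFA accepts $49 - 3 - 2 = 44$ words.
\end{example}

\subsection{If there is a small vertex cover, then there is a suitable DFA}

\begin{lemma}
\label{lem:cover_to_dfa}
If $(V,E)$ has a vertex cover with at most $t$ vertices, then there is a suitable DFA.
\end{lemma}
\begin{proof}
As $t \leq r$, there is a vertex cover $X$ with exactly $t$ vertices. For $i \in \Inter{m}$, choose $c(i) \in S_i \cap X$ if this set is non-empty, and let $c(i) := 0$ otherwise. Exactly $t + |E|$ indices have $c(i) \neq 0$, namely those of the singletons of $X$ and those of the edges. Hence the language
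\[
	L := \{ a^i b^d a^j \in W \mid j \neq c(i) \}
\]
has $m^2 - t - |E| = k$ words. It contains $\Pos$, because $c(i) \in S_i \cup \{0\}$ for all $i$.

The language $L$ is recognized by the DFA made of the following parts.
\begin{itemize}
	\item A path $\qinit \xrightarrow{a} p_1 \xrightarrow{a} \cdots \xrightarrow{a} p_m$.
	\item For each $v \in X \cup \{0\}$, a path
	\[
		(v,1) \xrightarrow{b} \cdots \xrightarrow{b} (v,d) \xrightarrow{a} (v,d+1) \xrightarrow{a} \cdots \xrightarrow{a} (v,d+m).
	\]
	The final states of the DFA are the states $(v,d+j)$ with $j \in \Inter{m}$ and $j \neq v$.
	\item For each $i \in \Inter{m}$, a transition $p_i \xrightarrow{b} (c(i),1)$.
	\item A rejecting sink, which is the target of all remaining transitions.
\end{itemize}
Its number of states is $(m+1) + (t+1)(d+m) + 1 = (t+1)d + (t+2)m + 2 = n$.
\end{proof}

\subsection{If there is a suitable DFA, then there is a small vertex cover}
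In this subsection, $\A = (Q,\Sigma,\qinit,\delta,F)$ is a suitable DFA. For $s \in \Inter{d}$, let
\[
	Q_s := \{ \delta^*(\qinit,a^i b^s) \mid i \in \Inter{m} \}.
\]

\begin{lemma}
\label{lem:narrow}
There is some $s \in \Inter{d}$ with $|Q_s| \leq t+1$.
\end{lemma}
\begin{proof}
As $|Q| < (t+2)d$, it is enough to show that $Q_1,\ldots,Q_d$ are pairwise disjoint. Suppose that $a^i b^s$ and $a^{i'} b^{s'}$ lead to the same state, where $i,i' \in \Inter{m}$ and $1 \leq s < s' \leq d$. For each $j \in \Inter{m} \setminus S_{i'}$, the DFA accepts $a^{i'} b^{s'} \cdot b^{d-s'} a^j \in \Pos$, and therefore also $a^i b^s \cdot b^{d-s'} a^j$. This gives at least $m-2$ accepted words of length at most $d+2m$. None of them is in $\Pos$, since they have fewer than $d$ letters $b$. Thus $|\Lan(\A) \cap \Sigma^{\leq 2n-2}| \geq |\Pos| + m-2$, which exceeds $k$ by~\eqref{eq:budget}, a contradiction.
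\end{proof}

\begin{lemma}
\label{lem:dfa_to_cover}
The graph $(V,E)$ has a vertex cover with at most $t$ vertices.
\end{lemma}
\begin{proof}
Take $s$ as in Lemma~\ref{lem:narrow}. For $q \in Q_s$, let
\[
	I_q := \{ i \in \Inter{m} \mid \delta^*(\qinit,a^i b^s) = q \}, \qquad
	J_q := \{ j \in \Inter{m} \mid \delta^*(q,b^{d-s} a^j) \notin F \}.
\]
The sets $I_q$ are non-empty and partition $\Inter{m}$. For $i \in I_q$, the word $a^i b^d a^j \in W$ is rejected exactly when $j \in J_q$. As no word of $\Pos$ is rejected, we have
\begin{equation}
	\label{eq:inclusion}
	J_q \subseteq S_i \quad \text{for all } i \in I_q.
\end{equation}
Let $R := \{ q \in Q_s \mid J_q \neq \emptyset \}$. One of the sets $S_i$ is empty, so by~\eqref{eq:inclusion} some state of $Q_s$ is not in $R$. Hence $|R| \leq t$.

For $q \in R$, let $e_q$ be the number of edges among the sets $S_i$ with $i \in I_q$. We claim that $|I_q| \cdot |J_q| \leq 1 + e_q$. By~\eqref{eq:inclusion}, there are two cases.
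\begin{itemize}
	\item If $J_q = \{v\}$, then each $S_i$ with $i \in I_q$ is either $\{v\}$ or an edge, so $|I_q| \leq 1 + e_q$.
	\item If $|J_q| = 2$, then each $S_i$ with $i \in I_q$ is equal to $J_q$, so $|I_q| = e_q = 1$.
\end{itemize}
Now, $\A$ accepts at most $k$ of the $m^2$ words of $W$. Counting the rejected ones yields
\[
	t + |E| \;=\; m^2 - k \;\leq\; |W \setminus \Lan(\A)| \;=\; \sum_{q \in R} |I_q| \cdot |J_q| \;\leq\; t + \sum_{q \in R} e_q.
\]
The last sum counts each edge at most once, so it must count them all: every edge is some $S_i$ with $i \in I_q$ and $q \in R$. Pick one element $v_q \in J_q$ for each $q \in R$. By~\eqref{eq:inclusion}, the set $\{ v_q \mid q \in R \}$ is a vertex cover, and it has at most $t$ elements.
\end{proof}

We can now conclude.

\begin{proof}[Proof of the hardness part of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:cover_to_dfa} and~\ref{lem:dfa_to_cover}, the instance $(\Sigma,\Pos,n,k)$ of Definition~\ref{def:reduction} is positive if and only if $(V,E)$ has a vertex cover with at most $t$ vertices. Its alphabet is $\{a,b\}$. Since $t < m$, we have $k \leq m^2$ and $n = O(m^3)$, and $\Pos$ consists of at most $m^2$ words of length $O(m^2)$. The instance can thus be written in polynomial time, with both $n$ and $k$ in unary.
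\end{proof}

\section{Conclusion}
We have obtained the $\NP$-completeness theorem of Bordais and Neider, for two letters and a unary threshold, by a direct reduction from Vertex Cover. The proof also shows that the length bound $2n-2$ plays no special role in the hardness. The DFA of Lemma~\ref{lem:cover_to_dfa} accepts $k$ words in total, while Lemmas~\ref{lem:narrow} and~\ref{lem:dfa_to_cover} only count words of length at most $n$. The same reduction therefore works for every length bound that is at least $n$, and when all accepted words are counted. Like the original proof, it says nothing about the complexity of finding a DFA that is only required to be minimal for inclusion.

\end{document}
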